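\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\mo}[1]{\llbracket#1\rrbracket}
\newcommand{\gm}[1]{\mathcal{M}(#1)}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\PD}{\s{P}\cup D}
\newcommand{\EXP}{\mathrm{EXP}}
\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\MUEXP}{\mathrm{MUEXP}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\Wad}{\mathrm{Wad}}
\newcommand{\Bez}{\mathrm{Bez}}

\title{Expressive Power of two Extensional Semantics for\\
Non-Definitional Higher-Order Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order logic programs have been given an extensional meaning in two ways: by
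Wadge, through a minimum model made of monotonic relations, and by Bezem, through the
least model of the ground instantiation. The two semantics are known to agree on the
syntactic class of definitional programs. Each of them also makes sense for many other
Horn programs. We determine the full power of both, for function-free programs on ordered
databases. For every $k\geq 2$, the programs of order $k$ whose ground model is extensional
define exactly the monotone queries in co-$(k-1)$-NEXPTIME. Those that have a minimum model
in Wadge's sense define exactly the monotone queries in an unambiguous version of this
class, in which the witness of least weight must be unique. Definitional programs
correspond to deterministic time. Thus the definitional syntax exhausts the extensional
programs of order $k$ if and only if $(k-1)$-EXPTIME equals $(k-1)$-NEXPTIME. At order one,
where arguments are individuals or truth values, we prove without any complexity assumption
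that the two semantics are equally powerful and strictly exceed the definitional programs.
\end{abstract}

\section{Introduction}
In extensional higher-order logic programming, a predicate that is passed as an argument
matters only through the relation it denotes. There are two ways of making this precise.
Wadge's approach~\cite{Wa91,KRW05,CHRW13} interprets types as sets of monotonic relations
and takes the minimum model of the program. Bezem's approach~\cite{Bezem99,Bezem01} takes
the least model of the ground instantiation and requires that this model not distinguish
terms with the same extension. An arbitrary higher-order Horn program may fail both
requirements. For this reason the area rests on syntactic restrictions, the most important
of which is Wadge's restriction to \emph{definitional} programs.

Charalambidis, Rondogiannis and Symeonidou~\cite{CRS15} proved that on definitional programs
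the two approaches make the same ground atoms true, and they took this as evidence that the
class is a fundamental one. Two questions remain. The restriction is only a sufficient
condition, so what is lost by imposing it? And if each semantics is applied to \emph{all}
the programs for which it makes sense, are the two still equally powerful?

We answer these questions in the usual setting for comparing logic programming languages,
namely for function-free programs that query ordered databases. Queries defined by Horn
programs are monotone, that is, preserved when facts are added. For programs of order
$k\geq 2$ the situation is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
The programs of order $k$ that & define exactly the monotone queries in\\
\hline
are definitional & $(k-1)$-EXPTIME\\
have a minimum model (Wadge) & co-$(k-1)$-MUEXPTIME\\
have an extensional ground model (Bezem) & co-$(k-1)$-NEXPTIME\\
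\hline
\end{tabular}
\end{center}
The first line is essentially the theorem of Charalambidis, Nomikos and
Rondogiannis~\cite{CNR19}. The other two are our main result. The letters MU stand for
\emph{min-unique} nondeterminism: if there is a witness, then exactly one witness has the
fewest ones. So the definitional syntax, Wadge's semantics and Bezem's semantics correspond
to determinism, to a form of unambiguity, and to nondeterminism. Any two of them have the same
power if and only if the corresponding complexity classes collapse. In all cases one
additional order suffices to return to the definitional syntax.

At order one, where the arguments of predicates are individuals or truth values, we obtain
unconditional answers. The two semantics define the same queries, and these include
bipartite perfect matching, which no definitional program of order one defines. They also
include graph non-isomorphism, when the input is given as a string.

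To our knowledge, earlier work has studied criteria for
extensionality~\cite{Wa91,Bezem99,Bezem01} and the power of languages that obey such
criteria, but not the power of extensionality itself. The classes co-$k$-NEXPTIME appear
in~\cite{CKNR25}, where they are reached by adding negation and quantifying over stable
models. Our programs have no negation and a single intended model. Kolaitis~\cite{Kolaitis90}
connected definitions by a \emph{unique} model with unambiguous computation, and our
result on Wadge's semantics is a counterpart for \emph{minimum} models of Horn programs.
Our proofs use the equivalence theorem of~\cite{CRS15} and the large numerals
of~\cite{Jones01,CNR19}.

Section~\ref{sec:overview} explains the ideas through examples. Section~\ref{sec:prelim}
defines the language, the two semantics and the complexity classes. Section~\ref{sec:main}
proves the characterizations and their consequences. Section~\ref{sec:discussion} discusses
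the role of the order on the database and some open problems.

\section{Intuitive Overview}\label{sec:overview}
A clause is definitional when the predicate arguments in its head are distinct variables,
the head begins with a predicate constant, and the body has no other predicate variables.
In this section, which uses Prolog-like syntax, we see what can happen when heads are
allowed to contain other predicate arguments.

\subsection{The two Semantics Apply to Different Programs}
\begin{example}\label{ex:names}
Consider the following program over the universe $\{\mathtt{a},\mathtt{b}\}$:
\[
\begin{array}{l}
\mbox{\tt q(a).}\\
\mbox{\tt r(q).}
\end{array}
\]
Its ground model is extensional, because {\tt q} is the only term to which {\tt r} can be
applied. It has no minimum model in Wadge's sense. In one model {\tt q} denotes
$\{\mathtt{a}\}$. In another, {\tt q} denotes $\{\mathtt{a},\mathtt{b}\}$ and {\tt r} is true
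of this set only. An interpretation below both of them violates one of the two facts.

Now add the fact {\tt p(a)} and take the universe to be $\{\mathtt{a}\}$. There is a minimum
model, in which {\tt r} is true of $\{\mathtt{a}\}$ only. But the ground model contains
{\tt r(q)} and not {\tt r(p)}, so it is not extensional.\qed
\end{example}

\subsection{Reasoning by Cases under Wadge's Semantics}
A non-definitional program can treat atoms as formulas and manipulate them.
\begin{example}\label{ex:cases}
In the following program the variables range over truth values:
\[
\begin{array}{l}
\mbox{\tt or(X,Y):-X.}\\
\mbox{\tt or(X,Y):-Y.}\\
\mbox{\tt or(p,q).}\\
\mbox{\tt or(q,W):-or(p,W).}\\
\mbox{\tt q:-or(q,q).}
\end{array}
\]
The third clause asserts that {\tt p} or {\tt q} holds. The fourth says that {\tt p} implies
{\tt q}, in the presence of any alternative {\tt W}. The ground instantiation derives
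{\tt or(q,q)} and then {\tt q}. Once {\tt q} is known, the last three clauses are redundant.
Under both semantics the program therefore behaves like the definitional program that
consists of the first two clauses and the fact {\tt q}.\qed
\end{example}
In this way a Horn program can carry out arbitrary case analyses. It remains well behaved if
the disjunctive theory that it simulates has a least model. This requirement is the source
of the uniqueness condition in our characterization.

\subsection{Backtracking under Bezem's Semantics}
Let a program search for the first solution of a combinatorial problem, storing partial
solutions as terms and reading them by pattern matching. This looks as intensional as a
program can be. However, extensionality only concerns the final model, and at the end there
are three kinds of partial solutions. Some were abandoned, and we may declare every statement
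about them true. Some were never visited, and nothing is true of them. The rest are the
prefixes of the first solution, one of each length.

Suppose that each term of the third kind denotes a relation that encodes its length. Then it
is the only term that denotes this relation. As in Example~\ref{ex:names}, inspecting its
syntax does no harm. The search may therefore have any number of solutions. The same trick is
not available under Wadge's semantics, where the minimum model would have to lie below the
models that describe the other solutions.

\section{Programs and their Semantics}\label{sec:prelim}
We use the types and terms of~\cite{CRS15}, without function symbols, and we allow arbitrary
Horn clauses.

\subsection{Syntax}
Predicate types $\pi$ and argument types $\rho$ are given by
$\pi := o \mid (\rho\to\pi)$ and $\rho := \iota\mid\pi$. In particular, $o$ is an argument
type. The types $\iota$ and $o$ have order $0$. For $r\geq1$, the type
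$\rho_1\to\cdots\to\rho_r\to o$ has \emph{arity} $r$, and its order is one more than the
largest order of a $\rho_i$. \emph{Terms} are built from typed constants and variables by
application. An \emph{atom} is a term of type $o$. A bar denotes a tuple.

\begin{definition}
A \emph{clause} has the form $\s{A}\leftarrow\s{B}_1,\ldots,\s{B}_m$, where $\s{A}$ is an atom
and each $\s{B}_i$ is an atom or an equality $\s{E}\approx\s{E}'$ between terms of type
$\iota$. It is \emph{definitional} if $\s{A}$ is a predicate constant applied to distinct
variables, and these include all predicate variables of the body. A \emph{program} is a finite
set of clauses over a given finite set of constants. It has \emph{order} $k\geq 1$ if its
constants have order at most $k$ and its variables have order at most $k-1$.
\end{definition}
A fact $\s{R}\,c_1\cdots c_r$ about individuals is regarded as the definitional clause
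$\s{R}\,\s{X}_1\cdots\s{X}_r\leftarrow \s{X}_1\approx c_1,\ldots,\s{X}_r\approx c_r$.

\subsection{Wadge's Semantics}
Let $\mo{\iota}$ be the set of individual constants, ordered by equality. Let $\mo{o}$ consist
of $\mathit{false}\sqsubseteq\mathit{true}$, and let $\mo{\rho\to\pi}$ be the set of monotonic
functions from $\mo{\rho}$ to $\mo{\pi}$, ordered pointwise. An \emph{interpretation} assigns
an element of $\mo{\pi}$ to each predicate constant of type $\pi$. Individual constants denote
themselves, and interpretations are ordered pointwise.

\begin{definition}
An interpretation is a \emph{model} of a program if, for every clause and all values of its
variables in the sets $\mo{\rho}$, the head is true whenever the body is. A \emph{minimum
model} is a model that lies below all models.
\end{definition}

\subsection{Bezem's Semantics}
The ground instantiation of a program $\s{P}$ is obtained by substituting ground terms for
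variables in all well-typed ways. It is a propositional Horn program, with equalities
evaluated syntactically. Its least model, a set of ground atoms, is the \emph{ground model}
$\gm{\s{P}}$.

\begin{definition}
Define $\cong$ on ground terms by induction on types. At type $\iota$ it is equality. At type
$o$ it relates atoms with the same truth value in $\gm{\s{P}}$. At type $\rho\to\pi$,
$\s{E}\cong\s{E}'$ holds if $\s{E}\,\s{F}\cong\s{E}'\,\s{F}'$ whenever $\s{F}\cong\s{F}'$. The
ground model is \emph{extensional} if $\s{E}\cong\s{E}$ for every ground term $\s{E}$.
\end{definition}
The relation $\cong$ is symmetric and transitive, so in the extensional case it is a
congruence for application. Every ground term has a value in every interpretation. Hence the
ground atoms that are true in a model of $\s{P}$ satisfy the ground instantiation, and they
include $\gm{\s{P}}$. We will use this observation, and the following known results,
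repeatedly.

\begin{theorem}\label{th:known}
Let $\s{P}$ be a definitional program.
\begin{enumerate}
\item $\s{P}$ has a minimum model, which is the least fixed point of its immediate consequence
operator~\cite{Wa91,KRW05}.
\item $\gm{\s{P}}$ is extensional~\cite{Bezem99,Bezem01}.
\item $\gm{\s{P}}$ is the set of ground atoms that are true in the minimum model~\cite{CRS15}.
\end{enumerate}
\end{theorem}

\subsection{Queries and Complexity Classes}
Fix finitely many \emph{input predicates} whose arguments have type $\iota$, among them
$\s{first}$, $\s{last}$ and $\s{succ}$. A \emph{database} $D$ consists of $n\geq2$ individual
constants and a set of facts about the input predicates. It is always assumed to be
\emph{ordered}: $\s{first}$, $\s{last}$ and $\s{succ}$ are the endpoints and the successor
relation of a linear order on the $n$ individuals. A \emph{query} is a class of databases
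closed under isomorphism. It is \emph{monotone} if it is closed under adding facts about input
predicates other than these three.

\begin{definition}
Let $\s{P}$ be a program with a constant $\s{goal}:o$ and no individual constants.
\begin{itemize}
\item $\s{P}$ defines $Q$ \emph{under Wadge's semantics} if, for every database $D$, the
program $\PD$ has a minimum model, and $\s{goal}$ is true in it exactly when $D\in Q$.
\item $\s{P}$ defines $Q$ \emph{under Bezem's semantics} if, for every database $D$, the
ground model $\gm{\PD}$ is extensional, and it contains $\s{goal}$ exactly when $D\in Q$.
\end{itemize}
The queries defined in these two ways by programs of order $k$ form the classes $\Wad_k$ and
$\Bez_k$. Those defined by definitional programs of order $k$ form the class $\Def_k$.
\end{definition}
Some condition on the ground model is indispensable here. Without one, constants of type
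$o\to o$ can serve as function symbols, and programs of order one simulate counter machines.

Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. A quantity is \emph{$j$-exponential} if it
is bounded by $\exp_j$ of a polynomial in the input size. We write $\EXP_j$ for
$j$-EXPTIME, the class of languages decidable in $j$-exponential time. A database is encoded
by $n$ in unary together with the characteristic vectors of its relations.

\begin{definition}
A language $L$ is in $\NEXP_j$ if there is an algorithm, the \emph{verifier}, which takes $x$
and a bit string $w$ of length $\exp_j(|x|^c)$ for a fixed $c$, runs in time $j$-exponential
in $|x|$, and accepts some $w$ exactly when $x\in L$. The accepted strings are the
\emph{witnesses} for $x$. The \emph{weight} of a witness is its number of ones. The language
is in $\MUEXP_j$ if the verifier can be chosen so that every $x\in L$ has exactly one witness
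of least weight.
\end{definition}
Shorter witnesses are padded with zeros. We have $\EXP_j\subseteq\MUEXP_j\subseteq\NEXP_j$, and
the middle class contains unambiguous $j$-exponential time. For $j=0$ we call it MUP, so that
$\mathrm{UP}\subseteq\mathrm{MUP}\subseteq\mathrm{NP}$. The notion of min-uniqueness comes from
the study of unambiguous logarithmic space~\cite{RA00,PTV12}.

\section{Expressive Power of the two Semantics}\label{sec:main}
We first prove the upper bounds. We then reduce nondeterministic computations to a simple
constraint problem and show how a program can solve this problem under each semantics. The
main theorem is assembled in Section~\ref{sec:theorem}.

\subsection{Upper Bounds}
\begin{lemma}\label{lm:upper}
Let $k\geq1$. Every query in $\Wad_k$ or in $\Bez_k$ is monotone. Its complement is in
$\MUEXP_{k-1}$ in the first case and in $\NEXP_{k-1}$ in the second. The complement of a query
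in $\Bez_1$ is in $\mathrm{MUP}$.
\end{lemma}
\begin{proof}
Adding facts shrinks the set of models and enlarges the ground instantiation. This gives
monotonicity in both cases.

Let $\s{P}$ define $Q$ under Wadge's semantics. For $\rho$ of order at most $k-1$, the set
$\mo{\rho}$ can be listed in $(k-1)$-exponential time. An interpretation can thus be written
as a bit string of $(k-1)$-exponential length, with one bit for each predicate constant and
each tuple of arguments. In $(k-1)$-exponential time one can check that such a string
describes a model of $\PD$ in which $\s{goal}$ is false. Take these strings as witnesses.
If $D\in Q$ there is none. If $D\notin Q$, the minimum model is a witness, and every other
witness has more ones.

Let $\s{P}$ define $Q$ under Bezem's semantics, and consider the $\cong$-classes of ground
terms. A class of type $\rho_1\to\cdots\to\rho_r\to o$ is determined by its truth values on
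tuples of classes. By induction, a type of order $j$ has $j$-exponentially many classes. Every
ground term of predicate type is a constant applied to terms of order at most $k-1$. So only
finitely many types have ground terms, these types do not depend on $D$, and the total number
of classes is $(k-1)$-exponential. Discard the clauses that have no ground instance. A witness
is a structure of this size that consists of a set for each of these types, application maps,
values for the constants, and a set of true elements of type $o$. Its individuals must be
those of $D$, it must satisfy all clauses, and it must make $\s{goal}$ false. These conditions
can be checked in time polynomial in its size. If $D\notin Q$, the quotient by $\cong$ is a
witness. Conversely, the ground atoms that are true in a witness satisfy the ground
instantiation, so a witness shows that $D\notin Q$.

Finally, let $k=1$ in the last case. Now take as witnesses the Boolean tables for the
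predicate constants, monotonic or not, that satisfy $\PD$ and make $\s{goal}$ false. The
ground atoms that are true under a witness include $\gm{\PD}$, so there is no witness if
$D\in Q$. Let $D\notin Q$. Represent each table entry by a ground atom, using a fact of $D$ for
the argument $\mathit{true}$ and $\s{goal}$ for the argument $\mathit{false}$. By
extensionality, the truth values of these atoms in $\gm{\PD}$ form a witness. Under any
witness, each of these atoms evaluates to the entry that it represents. Hence every witness
has a one wherever this witness has.
\end{proof}

\subsection{Computing with Large Numbers}
Fix $k\geq1$ and a number $d\geq1$, to be chosen later. For a database $D$ with $n$
individuals put $N=\exp_{k-1}(n^d)$. From now on, \emph{numbers} are elements of
$\{0,\ldots,N-1\}$. The \emph{padded database} $D^+$ has the numbers as individuals, with
their natural order. It carries the other relations of $D$ on $\{0,\ldots,n-1\}$, and a unary
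relation that marks $n-1$.

By \emph{Datalog} we mean first-order Datalog without constants or equality. A model of a
Datalog program on $D^+$ is a set of ground atoms that satisfies the clauses and contains the
facts of $D^+$. Every relation on numbers that is computable from $n$ and $N$ in time polynomial
in $N$ is definable on $D^+$ in Datalog~\cite{Pap85,DEGV01}. (The cited theorem allows
negated input relations. We need only the order and the marker, whose complements are
definable.)

A \emph{system of bans} consists of eight ternary relations $\s{ban}_{abc}$ on numbers, where
$a,b,c\in\{0,1\}$. A \emph{solution} is a bit string $u_0\cdots u_{N-2}$ such that no
$i,j,h<N-1$ satisfy $\s{ban}_{u_iu_ju_h}(i,j,h)$.

\begin{lemma}\label{lm:bans}
Let $Q$ be a monotone query.
\begin{enumerate}
\item If the complement of $Q$ is in $\NEXP_{k-1}$, then for some $d$ a Datalog program defines
on each $D^+$ a system of bans that is solvable exactly when $D\notin Q$.
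\item If the complement of $Q$ is in $\MUEXP_{k-1}$, then for some $d$ a Datalog program defines
on each $D^+$ a system $\s{ban}_{abc}(\ell,\cdot,\cdot,\cdot)$ for every number $\ell$, with the
following property. If $D\in Q$, none of the systems is solvable. If $D\notin Q$, some system is
solvable, and the first such system has exactly one solution.
\end{enumerate}
\end{lemma}
\begin{proof}
From $n$ one can construct, in $(k-1)$-exponential time, a circuit of fan-in two that accepts
$(D',w)$ if $D'$ is a database with $n$ individuals and $w$ is a witness for $D'\notin Q$. For
large $d$, both this time and the number of inputs and gates are less than $N$. Give each
input and gate a position below $N-1$. Use bans to force the gates to be evaluated correctly,
the output to be $1$, and the unused positions to be $0$. These bans depend only on $n$ and $N$,
so they are definable. For each input predicate $\s{R}$ outside the order add the clause
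\[
\s{ban}_{000}(j,j,j)\leftarrow \s{R}(\bar x),\ \s{code}_\s{R}(\bar x,j),
\]
where the definable relation $\s{code}_\s{R}$ gives the position $j$ of the fact
$\s{R}(\bar x)$ of $D'$. The solutions now correspond bijectively to the accepted pairs $(D',w)$
with $D\subseteq D'$. Since $Q$ is monotone, such a pair exists exactly when $D\notin Q$.

For the second part, list the possible pairs (number of facts of $D'$, weight of $w$) in
lexicographic order. For large $d$ there are at most $N$ of them. For system $\ell$ use a
circuit that also checks that this pair is the $\ell$-th one, and that rejects if the list has
no $\ell$-th member. If $D\notin Q$, the solutions of the first solvable system have $D'=D$
and $w$ of least weight, so there is exactly one.
\end{proof}
Sorting the inputs by their number of facts is the idea behind slice functions~\cite{Ber82}.
The next lemma makes numbers available to programs of order $k$.

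\begin{lemma}\label{lm:num}
Let $k\geq2$. There are a type $\nu$ of order $k-1$ and a definitional program $\s{Num}$ of
order $k$, with constants $\s{zero}:\nu$ and $\s{next}:\nu\to\nu$ and with predicates
$\s{below}$, $\s{eq}$ and $\s{R}^+$ on $\nu$, one for each relation $\s{R}$ of $D^+$, such that
the following holds for every $D$. Let the \emph{numeral} $\num{i}$ of a number $i$ be
$\s{next}$ applied $i$ times to $\s{zero}$. In the minimum model of $\s{Num}\cup D$, the atom
$\s{below}\,\num{i}$ is true iff $i<N-1$, the atom $\s{eq}\,\num{i}\,\num{j}$ is true iff $i=j$,
and $\s{R}^+\num{a_1}\cdots\num{a_r}$ is true iff $\s{R}(a_1,\ldots,a_r)$ holds in $D^+$.
\end{lemma}
\begin{proof}
The constants $\s{zero}$, $\s{next}$, $\s{below}$, $\s{eq}$ and a test for $N-1$ are constructed
in~\cite[Sections~4.1 and~4.2]{CNR19}, following~\cite{Jones01}. There they are called
{\tt zero}, {\tt succ}, {\tt non\_last}, {\tt equal} and {\tt is\_last}. A number is represented
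by the relation between positions and its binary digits, where a position is a $d$-tuple of
individuals or a numeral of lower order. We use the first and the last individual as the two
digits. The order relations of $D^+$ are immediate from these predicates. For the other
relations, add
\[
\begin{array}{l}
\s{walk\ Y\ J\ X\ I}\leftarrow \s{Y}\approx\s{X},\ \s{eq\ J\ I}\\
\s{walk\ Y\ J\ X\ I}\leftarrow \s{succ\ Y\ Z},\ \s{walk\ Z\ (next\ J)\ X\ I}\\
\s{pos\ X\ I}\leftarrow \s{first\ Y},\ \s{walk\ Y\ zero\ X\ I}
\end{array}
\]
and put $\s{R}^+\,\bar{\s{I}}\leftarrow\s{R}\,\bar{\s{X}},\ \s{pos}\,\s{X}_1\,\s{I}_1,\ldots,
\s{pos}\,\s{X}_r\,\s{I}_r$. The marker is obtained in the same way from $\s{last}$.
\end{proof}
For $k=1$ we take $d$-tuples of individuals, in lexicographic order, as numerals. Then $\s{Num}$
is a first-order program that defines $\s{eq}$ and the $\s{R}^+$. No program below adds clauses
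for the input predicates or for the constants of $\s{Num}$. We write $\s{eq}\,\bar{\s{V}}\,\bar a$
for the list of atoms $\s{eq}\,\s{V}_i\,\num{a_i}$.

We now translate first-order clauses about numbers into clauses of order $k$. The type $\nu$
has values and terms other than numerals, so the translation generates the numerals explicitly.
For $k\geq2$ we also allow one argument of a second sort, that of \emph{words}, which is simply
carried along.

\begin{definition}
Let $\gamma$ be a first-order clause $\s{p}(t,x_1,\ldots,x_r)\leftarrow B_1,\ldots,B_m$ in which
all number arguments are variables. Here $t$ is a word term, and the only word variable
$\s{W}$ of $\gamma$ occurs in $t$. Either of $t$ and $\s{W}$ may be absent. Let
$\s{Y}_1,\ldots,\s{Y}_s$ be all the number variables of $\gamma$, regarded as variables of type
$\nu$. The \emph{lifting} of $\gamma$ consists of the following clauses, where $\s{try}_\gamma$
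and the $\s{V}_i$ are new, and each relation $\s{R}$ of $D^+$ is replaced by $\s{R}^+$:
\begin{align*}
\s{p}\ t\ \bar{\s{V}} &\leftarrow \s{try}_\gamma\ \s{W}\ \bar{\s{V}}\ \s{zero}\cdots\s{zero}\\
\s{try}_\gamma\ \s{W}\ \bar{\s{V}}\ \bar{\s{Y}} &\leftarrow
  \s{eq}\,\s{V}_1\,x_1,\ldots,\s{eq}\,\s{V}_r\,x_r,\ B_1,\ldots,B_m\\
\s{try}_\gamma\ \s{W}\ \bar{\s{V}}\ \bar{\s{Y}} &\leftarrow \s{below}\,\s{Y}_i,\
  \s{try}_\gamma\ \s{W}\ \bar{\s{V}}\ \s{Y}_1\cdots(\s{next}\,\s{Y}_i)\cdots\s{Y}_s
  \qquad(1\leq i\leq s).
\end{align*}
The first of them is the \emph{entry clause}. A \emph{numerical instance} of $\gamma$ is obtained
by substituting numerals for $\bar{\s{Y}}$ in the clause
$\s{p}\,t\,\bar{\s{V}}\leftarrow\s{eq}\,\s{V}_1\,x_1,\ldots,\s{eq}\,\s{V}_r\,x_r,B_1,\ldots,B_m$.
For $k=1$ the lifting is just this last clause, with every variable replaced by $d$ individual
variables, and it counts as the entry clause. A ground fact $\s{p}(\bar a)$ is lifted to
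$\s{p}\,\bar{\s{V}}\leftarrow\s{eq}\,\bar{\s{V}}\,\bar a$.
\end{definition}
All these clauses are definitional, except for entry clauses in which $t$ is present and is not
a variable.

\begin{lemma}\label{lm:lift}
\begin{enumerate}
\item Every numerical instance of $\gamma$ follows, by instantiation and modus ponens, from the
lifting of $\gamma$ and the atoms $\s{below}\,\num{i}$ with $i<N-1$.
\item Let $I$ extend the minimum model of $\s{Num}\cup D$, and let $I(\s{try}_\gamma)$ be the least
relation that satisfies its clauses when the other constants are interpreted by $I$. For given
values of $\s{W}$ and $\bar{\s{V}}$, the body of the entry clause holds in $I$ iff the body of
some numerical instance does.
\item Let $\Pi$ consist of Datalog clauses and ground facts whose heads are not relations of
$D^+$, and let $S$ be its least model on $D^+$. In the minimum model of $\s{Num}\cup D$ together
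with the lifting of $\Pi$, every predicate $\s{p}$ defined by $\Pi$ satisfies, for all values of
$\bar{\s{V}}$,
\begin{equation}\label{eq:star}
\s{p}\,\bar{\s{V}}\mbox{ is true}\iff
\s{eq}\,\bar{\s{V}}\,\bar a\mbox{ is true for some }\bar a\mbox{ with }\s{p}(\bar a)\in S.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For $k=1$ the first two parts are immediate, so let $k\geq2$ for these. For part~1, apply the
second clause of the lifting to the given numerals, apply the third until all of them have
become $\s{zero}$, and apply the entry clause. For part~2, the least relation holds of a tuple iff
finitely many steps of the third clause lead to a tuple that satisfies the body of the second.
By Lemma~\ref{lm:num}, the steps from $\s{zero}\cdots\s{zero}$ reach exactly the tuples of
numerals.

For part~3, define the predicates by~(\ref{eq:star}) and give each $\s{try}_\gamma$ its least
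value. On numerals these predicates agree with $S$, so by part~2 we obtain a model. This proves
the implication from left to right. The converse follows from part~1 by induction on the
derivation of $\s{p}(\bar a)$.
\end{proof}
The hypothesis on $\s{try}_\gamma$ in part~2 holds in the minimum model of any definitional
program that defines $\s{try}_\gamma$ by the clauses above. Indeed, lowering the value of
$\s{try}_\gamma$ cannot violate a definitional clause for another constant.

\subsection{The Construction for Bezem's Semantics}
\emph{Words} are the terms built from a constant $\s{nil}$ and unary symbols $\s{add}_0$ and
$\s{add}_1$. We identify them with bit strings: $\s{nil}$ is the empty string and
$\s{add}_b\,u$ is $ub$. Take any Datalog program that defines a system of bans. Let $\Sigma$ be
this program together with the following clauses, for all $a,b,c\in\{0,1\}$:
\begin{align}
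\s{at}(\s{nil},i)&\leftarrow\s{first}(i)\tag{S1}\\
\s{at}(\s{add}_0\s{W},j)&\leftarrow\s{at}(\s{W},i),\ \s{succ}(i,j)\tag{S2}\\
\s{at}(\s{add}_1\s{W},j)&\leftarrow\s{at}(\s{W},i),\ \s{succ}(i,j),\ \s{dead}(\s{add}_0\s{W})\tag{S3}\\
\s{has}_b(\s{add}_b\s{W},i)&\leftarrow\s{at}(\s{W},i),\ \s{at}(\s{add}_b\s{W},j)\tag{S4}\\
\s{has}_a(\s{add}_b\s{W},i)&\leftarrow\s{has}_a(\s{W},i),\ \s{at}(\s{add}_b\s{W},j)\tag{S5}\\
\s{dead}(\s{W})&\leftarrow\s{ban}_{abc}(i,j,h),\ \s{has}_a(\s{W},i),\ \s{has}_b(\s{W},j),\
  \s{has}_c(\s{W},h)\tag{S6}\\
\s{dead}(\s{W})&\leftarrow\s{dead}(\s{add}_0\s{W}),\ \s{dead}(\s{add}_1\s{W})\tag{S7}\\
H&\leftarrow\s{dead}(\s{W})\qquad\mbox{for }H\in\{\s{dead}(\s{add}_b\s{W}),\ \s{at}(\s{W},i),\
  \s{has}_a(\s{W},i)\}\tag{S8}\\
\s{goal}&\leftarrow\s{dead}(\s{nil}).\tag{S9}
\end{align}
If the system has no solution, call every word \emph{abandoned}. Otherwise let $\sigma$ be the
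lexicographically least solution. A word is then \emph{current} if it is a prefix of $\sigma$,
\emph{abandoned} if it has a prefix $v0$ such that $v1$ is current, and \emph{unvisited} in all
other cases. Extensions of abandoned words are abandoned, and extensions of unvisited words are
unvisited.

\begin{lemma}\label{lm:search}
Let $S$ be the least model of $\Sigma$ on $D^+$. It contains all atoms about an abandoned word and
no atom about an unvisited word. About a current word $u$ it contains exactly $\s{at}(u,|u|)$ and
the atoms $\s{has}_{u_i}(u,i)$ with $i<|u|$. It contains $\s{goal}$ iff there is no solution.
\end{lemma}
\begin{proof}
We first check that the described set is a model. This is clear if there is no solution, so
suppose that $\sigma$ exists. Clauses (S1), (S8) and (S9) are immediate. In (S2)--(S7), the head
is true if $\s{W}$ is abandoned, and the body is false if $\s{W}$ is unvisited. Let $\s{W}$ be a
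current word $u$. The bodies of (S2) and (S3) imply $|u|<N-1$. Then $u0$ is current or
abandoned, and in the latter case $u1$ is current. So both clauses hold. The bodies of (S4) and
(S5) imply that $ub$ is current or abandoned, and the heads hold in both cases. The body of
(S6) is false because $\sigma$ is a solution. The body of (S7) is false because $u1$ is not
abandoned.

For the converse, call a word $u$ of length at most $N-1$ \emph{entered} if $S$ contains
$\s{at}(u,|u|)$ and all $\s{has}_{u_i}(u,i)$ with $i<|u|$. The empty word is entered. Let $u$ be
entered and $|u|<N-1$. By (S2)--(S5), $u0$ is entered, and so is $u1$ if $\s{dead}(u0)\in S$.
Downward induction on length now shows that $\s{dead}(u)\in S$ whenever $u$ is entered and no
solution extends $u$: use (S6) at length $N-1$ and (S7) below it. If there is no solution, this
gives $\s{dead}(\s{nil})$. Otherwise, induction along $\sigma$ shows that every current word is
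entered, and that $\s{dead}(v0)\in S$ whenever $v1$ is current. Clauses (S8) and (S9) supply the
remaining atoms.
\end{proof}

We now turn the words into predicates, so that each word denotes the union of the numerals at
which $\s{at}$ holds of it.

\begin{lemma}\label{lm:bezem}
Let $k\geq2$, and let a Datalog program define a system of bans on each $D^+$. The query ``the
system has no solution'' is in $\Bez_k$.
\end{lemma}
\begin{proof}
Give words the type $\omega=\iota\to\cdots\to\iota\to\nu$, with $e$ copies of $\iota$. It has order
$k-1$. The symbols $\s{nil}:\omega$ and $\s{add}_b:\omega\to\omega$ become predicate constants. Let
$\s{P}$ consist of $\s{Num}$, the lifting of $\Sigma$, and the following clauses, in which
$\bar{\s{X}}$ has length $e$ and $\bar{\s{Z}}$ matches the arguments of $\nu$:
\begin{align}
\s{label\ W\ I}\ \bar{\s{Z}}&\leftarrow\s{at\ W\ I},\ \s{I}\,\bar{\s{Z}}\tag{L1}\\
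\s{label\ W\ I}\ \bar{\s{Z}}&\leftarrow\s{below\ I},\ \s{label\ W\ (next\ I)}\ \bar{\s{Z}}\tag{L2}\\
\s{nil}\ \bar{\s{X}}\ \bar{\s{Z}}&\leftarrow\s{label\ nil\ zero}\ \bar{\s{Z}}\tag{L3}\\
\s{add}_b\ \s{W}\ \bar{\s{X}}\ \bar{\s{Z}}&\leftarrow\s{label}\ (\s{add}_b\,\s{W})\ \s{zero}\
  \bar{\s{Z}}.\tag{L4}
\end{align}
This program has order $k$. The arities of the constants other than $\s{nil}$ and $\s{add}_b$ do
not depend on $e$. Choose $e$ larger than all of them. Then \emph{the words are the only ground
terms of type $\omega$}.

Fix $D$, and let $S$ be as in Lemma~\ref{lm:search}. We will construct a definitional program
$\s{P}^*$, which depends on $D$, with the same constants and the same ground model as $\PD$.
For a word $u$ put $A(u)=\{i\mid\s{at}(u,i)\in S\}$. This set contains all numbers, one number or
none. If $A(u)\subseteq A(v)$, then $u$ is unvisited, or $v$ is abandoned, or $u=v$. Therefore
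\begin{equation}\label{eq:mono}
A(u)\subseteq A(v)\quad\mbox{implies}\quad A(ub)\subseteq A(vb)\ \mbox{ and }\
\bigl(\s{p}(u,\bar a)\in S\Rightarrow\s{p}(v,\bar a)\in S\bigr).
\end{equation}
Fix a tuple $\bar c$ of $e$ individuals, and let $T_u(\s{W})$ be the list of atoms
$\s{eq}\,(\s{W}\,\bar c)\,\num{i}$ for $i\in A(u)$. Obtain $\s{P}^*$ from $\PD$ by deleting all
entry clauses, (L3) and (L4), and adding the following finitely many definitional clauses:
\begin{align*}
\s{p}\ \s{W}\ \bar{\s{V}}&\leftarrow T_u(\s{W}),\ \s{eq}\,\bar{\s{V}}\,\bar a
  &&\mbox{for }\s{p}(u,\bar a)\in S,\\
\s{nil}\ \bar{\s{X}}\ \bar{\s{Z}}&\leftarrow\num{i}\,\bar{\s{Z}}&&\mbox{for }i\in A(\s{nil}),\\
\s{add}_b\ \s{W}\ \bar{\s{X}}\ \bar{\s{Z}}&\leftarrow T_u(\s{W}),\ \num{i}\,\bar{\s{Z}}
  &&\mbox{for all words $u$ and }i\in A(ub).
\end{align*}
Here $\s{p}$ ranges over the predicates defined by $\Sigma$. For those without a word argument,
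the word and the list $T_u(\s{W})$ are omitted, here and below. Let $I$ be the minimum model of
$\s{P}^*$.

We claim that in $I$ the following hold for all words $u,v$: the term $v\,\bar x$ denotes the
least upper bound of the values of the numerals $\num{i}$ with $i\in A(v)$, for all individuals
$\bar x$; and $T_u(v)$ is true iff $A(u)\subseteq A(v)$. The first assertion for $v$ implies the
second. Indeed, if $i\in A(v)$, then $\s{eq}\,(v\,\bar c)\,\num{i}$ is true because $\s{eq}$ is
monotonic. If $i\notin A(v)$, then $A(v)\subseteq\{j\}$ for some $j\neq i$, and the atom is false
because $\s{eq}\,\num{j}\,\num{i}$ is false. The first assertion is clear for $\s{nil}$, and
by~(\ref{eq:mono}) the second assertion for $v$ implies the first for $vb$. This proves the
claim. Using~(\ref{eq:mono}) again, we get
\begin{equation}\label{eq:value}
\s{p}\,v\,\bar{\s{V}}\mbox{ is true in }I\iff
\s{eq}\,\bar{\s{V}}\,\bar a\mbox{ is true for some }\bar a\mbox{ with }\s{p}(v,\bar a)\in S.
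\end{equation}

Next we show that every \emph{ground} instance of a deleted clause is true in $I$. In such an
instance $\s{W}$ is a word. If the body of an entry clause is true, then so is the body of a
numerical instance, by Lemma~\ref{lm:lift}(2). By~(\ref{eq:value}) the corresponding first-order
body holds in $S$. So the first-order head is in $S$, and the head of the entry clause is true
by~(\ref{eq:value}). The argument of Lemma~\ref{lm:lift}(2) also shows that
$\s{label}\,v\,\s{zero}$ denotes the least upper bound of the numerals $\num{i}$ for which
$\s{at}\,v\,\num{i}$ is true, that is, for which $i\in A(v)$. By the claim, the instances of (L3)
and (L4) are true. With Theorem~\ref{th:known}(3) we conclude that
$\gm{\PD}\subseteq\gm{\s{P}^*}$.

For the reverse inclusion we show that $M=\gm{\PD}$ satisfies the ground instances of the added
clauses. Lemma~\ref{lm:lift}(1) and induction on derivations in $\Sigma$ give the following: if
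$\s{p}(v,\bar a)\in S$ and $\bar{\s{E}}$ are ground terms with $\s{eq}\,\bar{\s{E}}\,\bar a$ in $M$,
then $\s{p}\,v\,\bar{\s{E}}\in M$. If the atoms $T_u(v)$ are in $M$, they are true in $I$ by the
inclusion just proved, and so $A(u)\subseteq A(v)$. By~(\ref{eq:mono}), $M$ therefore satisfies
the added clauses for $\s{p}$. If the body of an added clause for $\s{add}_b$ holds in $M$ with
$\s{W}=v$, then $i\in A(vb)$ for the same reason. Thus $\s{at}\,(\s{add}_b\,v)\,\num{i}\in M$, and
(L1), (L2) and (L4) derive the head. The clauses for $\s{nil}$ follow in the same way with (L3).

Hence $\gm{\PD}=\gm{\s{P}^*}$. This ground model is extensional by Theorem~\ref{th:known}(2).
By~(\ref{eq:value}) and Lemma~\ref{lm:search}, it contains $\s{goal}$ iff the system has no
solution.
\end{proof}

\subsection{The Construction for Wadge's Semantics}
Let $k\geq1$, and let $Q$ be a monotone query whose complement is in $\MUEXP_{k-1}$. Let $\Pi$
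consist of the Datalog program of Lemma~\ref{lm:bans}(2) and the following clauses, for all
$a,b,c\in\{0,1\}$:
\begin{align*}
\s{open}(\ell,j)&\leftarrow\s{first}(\ell),\ \s{succ}(j,j')\\
\s{open}(\ell',j)&\leftarrow\s{open}(\ell,j),\ \s{fail}(\ell),\ \s{succ}(\ell,\ell')\\
\s{fail}(\ell)&\leftarrow\s{ban}_{abc}(\ell,i,j,h),\ \s{val}_a(\ell,i),\ \s{val}_b(\ell,j),\
  \s{val}_c(\ell,h)\\
\s{val}_b(\ell,j)&\leftarrow\s{open}(\ell,j),\ \s{fail}(\ell)\\
\s{val}_b(\ell,j)&\leftarrow\s{val}_b(\ell,j)\\
\s{goal}&\leftarrow\s{last}(\ell),\ \s{fail}(\ell).
\end{align*}
The tautology is included because its lifting passes from numerals to arbitrary arguments. Let
$\Pi^\vee$ be $\Pi$ together with the disjunctive clause
\[
\s{val}_0(\ell,j)\vee\s{val}_1(\ell,j)\leftarrow\s{open}(\ell,j).
\]

\begin{lemma}\label{lm:least}
On every $D^+$, the theory $\Pi^\vee$ has a least model $S$, and $\s{goal}\in S$ iff $D\in Q$.
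\end{lemma}
\begin{proof}
Let $\ell^*$ be the index of the first solvable system and $\sigma$ its unique solution. Put
$\ell^*=N$ if no system is solvable. Let $S$ consist of the least model of the program that
defines the bans, together with the following atoms, where $j<N-1$. For each $\ell<\ell^*$ take
$\s{fail}(\ell)$, $\s{open}(\ell,j)$ and both atoms $\s{val}_b(\ell,j)$. If $\ell^*<N$, take
$\s{open}(\ell^*,j)$ and $\s{val}_{\sigma_j}(\ell^*,j)$. If $\ell^*=N$, take $\s{goal}$. Since
$\sigma$ violates no ban, $S$ is a model.

Consider any model, and a number $\ell$ such that it contains $\s{open}(\ell,j)$ for all $j<N-1$.
Choose bits $u_j$ such that it contains $\s{val}_{u_j}(\ell,j)$. Either $u$ solves system $\ell$, or
the model contains $\s{fail}(\ell)$ and hence both atoms $\s{val}_b(\ell,j)$ for all $j<N-1$. By
induction, the second alternative holds for all $\ell<\ell^*$. If $\ell^*=N$, this gives $\s{goal}$.
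Otherwise level $\ell^*$ is open, and both alternatives give the atoms
$\s{val}_{\sigma_j}(\ell^*,j)$, because the solution is unique. So the model contains $S$.
\end{proof}

It remains to remove the disjunction. As in Example~\ref{ex:cases}, we let the program derive
disjunctions of atoms. This is positive hyperresolution, which underlies the fixed-point
semantics of disjunctive programs~\cite{MR90}.

\begin{lemma}\label{lm:wadge}
There is a program $\s{P}$ of order $k$ that defines $Q$ under both semantics. Moreover, for every
$D$, the minimum model and the ground model of $\PD$ agree on all ground atoms.
\end{lemma}
\begin{proof}
Let $\s{P}$ consist of $\s{Num}$, the lifting of $\Pi$, and the clauses below. Here
$\s{or}:o\to o\to o$ is a new constant, $\s{X},\s{Y},\s{Z}$ have type $o$, and $\s{L},\s{J}$ have
type $\nu$ (for $k=1$ they are $d$-tuples of individual variables).
\begin{align}
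\s{or\ X\ Y}&\leftarrow\s{X}\qquad\qquad\s{or\ X\ Y}\leftarrow\s{Y}\tag{C1}\\
\s{or\ X\ (or\ Y\ Z)}&\leftarrow\s{or\ Y\ (or\ X\ Z)}\tag{C2}\\
\s{or\ X\ Z}&\leftarrow\s{or\ X\ (or\ X\ Z)}\tag{C3}\\
\s{or}\ (\s{val}_0\,\s{L\,J})\ (\s{or}\ (\s{val}_1\,\s{L\,J})\ \s{Z})&\leftarrow
  \s{or\ (open\,L\,J)\ Z}\tag{C4}\\
\s{val}_b\,\s{L\,J}&\leftarrow\s{or}\ (\s{val}_b\,\s{L\,J})\ (\s{val}_b\,\s{L\,J})\tag{C5}\\
\s{or}\ H\ \s{Z}&\leftarrow\s{or}\ B_1\ \s{Z},\ \ldots,\ \s{or}\ B_m\ \s{Z}.\tag{C6}
\end{align}
There is one clause (C6) for each clause $H\leftarrow B_1,\ldots,B_m$ of the lifting of $\Pi$, with
$\s{Z}$ a new variable.

Fix $D$, let $S$ be the model of Lemma~\ref{lm:least}, and put $M=\gm{\PD}$. We identify an atom
over numbers with the corresponding atom over numerals. The main step is to prove that $M$
contains the set $F$ of all atoms $\s{val}_b(\ell,j)$ in $S$.

For a ground atom $Z$, let $\mathit{Th}(Z)$ be the set of ground atoms $A$ with
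$\s{or}\,A\,Z\in M$. By (C1) it contains $M$, and by (C6) it satisfies the ground instances of the
lifting of $\Pi$. By Lemma~\ref{lm:lift}(1), its atoms over numerals form a model of $\Pi$ on $D^+$.
Moreover, (C1) and (C2) give $\mathit{Th}(Z)\subseteq\mathit{Th}(\s{or}\,B\,Z)$ for every ground
atom $B$.

Let $G\in S$. We show that $G\in\mathit{Th}(Z)$ for every $Z$, by induction on the number of pairs
$(\ell,j)$ for which $\mathit{Th}(Z)$ contains neither $\s{val}_0(\ell,j)$ nor $\s{val}_1(\ell,j)$.
If $\s{open}(\ell,j)\notin\mathit{Th}(Z)$ for all these pairs, we have a model of $\Pi^\vee$, and it
contains $G$. Otherwise choose such a pair with $\s{open}(\ell,j)\in\mathit{Th}(Z)$, and put
$A_b=\s{val}_b(\ell,j)$. By (C4), the set $\mathit{Th}(\s{or}\,A_1\,Z)$ contains $A_0$ as well as
$\mathit{Th}(Z)$. The induction hypothesis gives $\s{or}\,G\,(\s{or}\,A_1\,Z)\in M$. By (C2), the set
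$\mathit{Th}(\s{or}\,G\,Z)$ then contains $A_1$ as well as $\mathit{Th}(Z)$. The induction
hypothesis gives $\s{or}\,G\,(\s{or}\,G\,Z)\in M$, and (C3) gives $G\in\mathit{Th}(Z)$. This completes
the induction. Taking $Z=G$ and using (C5), we obtain $F\subseteq M$.

Let $\s{P}^*$ be the definitional program that consists of $\s{Num}\cup D$, the lifting of
$\Pi\cup F$, and (C1). Let $I$ be its minimum model. The least model of $\Pi\cup F$ is contained in
$S$ and contains $F$, so it satisfies the disjunctive clause and equals $S$. Hence $I$
satisfies~(\ref{eq:star}). It follows that, for \emph{all} values of $\s{L}$ and $\s{J}$, the truth
of $\s{open\,L\,J}$ implies that of $\s{val}_0\,\s{L\,J}$ or of $\s{val}_1\,\s{L\,J}$. Since $I$
interprets $\s{or}$ as disjunction, it satisfies (C4). For the same reason it satisfies (C2), (C3),
(C5) and (C6). So $I$ is a model of $\PD$, and $M\subseteq\gm{\s{P}^*}$ by
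Theorem~\ref{th:known}(3).

Conversely, apply Lemma~\ref{lm:lift}(1) to the tautologies in $\Pi$. It shows that the lifted
facts of $F$ follow from clauses of $\s{P}$ and atoms of $M$. These lifted facts are the only
clauses of $\s{P}^*$ that are not in $\PD$. Therefore $M$ satisfies the ground instantiation of
$\s{P}^*$, so $M=\gm{\s{P}^*}$, and $M$ is extensional by Theorem~\ref{th:known}(2). Likewise, every
model of $\PD$ makes the atoms of $M$ true, so it is a model of $\s{P}^*$ and lies above $I$. Thus
$I$ is the minimum model of $\PD$, and it agrees with $M$ on ground atoms. By~(\ref{eq:star}) and
Lemma~\ref{lm:least}, $\s{goal}$ is true in $I$ iff $D\in Q$.
\end{proof}

\subsection{The Main Theorem}\label{sec:theorem}
We can now determine the power of both semantics. The third part of the theorem restates the
result of~\cite{CNR19} in our setting, for comparison.

\begin{theorem}\label{th:main}
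Let $Q$ be a query on ordered databases.
\begin{enumerate}
\item For $k\geq1$, $Q\in\Wad_k$ iff $Q$ is monotone and its complement is in $\MUEXP_{k-1}$.
Every such query is defined by a program of order $k$ to which both semantics apply and on whose
ground atoms they agree.
\item For $k\geq2$, $Q\in\Bez_k$ iff $Q$ is monotone and its complement is in $\NEXP_{k-1}$.
Furthermore, $\Bez_1=\Wad_1$.
\item For $k\geq2$, $Q\in\Def_k$ iff $Q$ is monotone and in $\EXP_{k-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~1 follows from Lemmas~\ref{lm:upper} and~\ref{lm:wadge}, and so does the equality
$\Bez_1=\Wad_1$. The rest of part~2 follows from Lemmas~\ref{lm:upper}, \ref{lm:bans}(1)
and~\ref{lm:bezem}.

For part~3, the minimum model of a definitional program is computed by iterating the immediate
consequence operator on tables of $(k-1)$-exponential size. Conversely, let $Q$ be monotone and in
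$\EXP_{k-1}$. For large $d$, every database with $n$ individuals is coded by the binary digits of a
number, and the set of codes of members of $Q$ is computable in time polynomial in $N$. A Datalog
program on $D^+$ can choose such a code and check, position by position, that each digit is $0$ or
stands for a fact of $D$. By monotonicity it defines $Q$. Its lifting is definitional, and
Lemma~\ref{lm:lift}(3) applies.
\end{proof}

To compare the classes we view languages as monotone queries. Take two unary input predicates
that mark the positions of zeros and of ones. For a language $L$ of bit strings, let $D\in Q_L$ iff
some individual carries both marks, or every individual carries exactly one and the resulting
string is not in $L$. Then $Q_L$ is monotone. Its complement belongs to $\EXP_j$, $\MUEXP_j$ or
$\NEXP_j$ exactly when $L$ does. Since $\NEXP_{k-1}\subseteq\EXP_k$, Theorem~\ref{th:main} yields the
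following.

\begin{corollary}\label{cor:collapse}
For $k\geq2$ we have $\Def_k\subseteq\Wad_k\subseteq\Bez_k\subseteq\Def_{k+1}$. Moreover:
\begin{enumerate}
\item $\Def_k=\Bez_k$ iff $\EXP_{k-1}=\NEXP_{k-1}$;
\item $\Def_k=\Wad_k$ iff $\EXP_{k-1}=\MUEXP_{k-1}$;
\item $\Wad_k=\Bez_k$ iff $\MUEXP_{k-1}=\NEXP_{k-1}$.
\end{enumerate}
\end{corollary}

At order one no complexity assumption is needed. For the second part of the next corollary,
compare the theorem of Arvind and Kurur that graph isomorphism is in SPP~\cite{AK06}, which also
rests on lexicographically least coset representatives.

\begin{corollary}\label{cor:one}
The class $\Wad_1=\Bez_1$ contains bipartite perfect matching, which is not in $\Def_1$. It also
contains graph non-isomorphism, that is, the query $Q_L$ for the language $L$ of pairs of
isomorphic graphs.
\end{corollary}
\begin{proof}
The matching query asks whether a binary input relation contains a permutation of the
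individuals. It is monotone and decidable in polynomial time, so it is in $\Wad_1$. A definitional
program of order one has polynomially many table entries, and its least fixed point is reached in
polynomially many steps. The tables are monotonic at every step. Hence an atom with individual
arguments $\bar x$ and Boolean arguments $B_1,\ldots,B_r$ has the value
\[
\bigvee_{K\subseteq\{1,\ldots,r\}}\Bigl(\s{p}(\bar x,\chi_K)\wedge\bigwedge_{i\in K}B_i\Bigr),
\]
where $\chi_K$ is the characteristic vector of $K$. So each step is a monotone circuit of
polynomial size in the facts of $D$ and the previous tables. Every query in $\Def_1$ therefore has
monotone circuits of polynomial size. Razborov~\cite{Raz85} proved that bipartite perfect matching
requires monotone circuits of size $n^{\Omega(\log n)}$.

For the second statement we show $L\in\mathrm{MUP}$. Number the vertices of the disjoint union of
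the two graphs. Let $G$ be the group of its automorphisms that preserve or exchange the two vertex
sets. For a subgroup $H$ of $G$, let $H_i$ consist of the elements of $H$ that fix all vertices
below $i$. The \emph{table} of $H$ lists, for each $i$ and each $j$ in the $H_i$-orbit of $i$, the
lexicographically least element of $H_i$ that maps $i$ to $j$. The table generates $H$, and it can
be computed from any generating set in polynomial time by the stabilizer chain
algorithm~\cite{FHL80}. So one can check in polynomial time that a list is the table of a subgroup
of $G$ and that one of its entries exchanges the vertex sets. Such a table exists iff the graphs
are isomorphic. Since $|H|$ is the product of the orbit sizes, the table of $G$ is then the only
one with the largest number of entries. As a witness use such a table in a fixed format, with
every bit followed by its complement, and then the number of missing pairs $(i,j)$ in unary. The
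witness of least weight is unique.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have determined what Wadge's and Bezem's semantics can express, for function-free programs on
ordered databases, when no syntactic restriction is imposed. In~\cite{CRS15} the two semantics were
shown to diverge on a program with an existential predicate variable. The programs constructed
here have no such variables, and no head begins with a variable. Their additional power comes
entirely from patterns in the heads of clauses.

Every query that is definable under Wadge's semantics is definable at the same order under
Bezem's. This conclusion depends on the order of the database.
\begin{example}
Consider the following program on a nonempty universe that carries no order:
\[
\begin{array}{l}
\mbox{\tt or(A,B):-A.}\qquad\mbox{\tt or(A,B):-B.}\qquad\mbox{\tt A:-or(A,A).}\\
\mbox{\tt same(X,X).}\\
\mbox{\tt P(Y):-P(X),same(X,Y).}\\
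\mbox{\tt or(same(X,Y),diff(X,Y)).}\\
\mbox{\tt goal:-diff(X,Y).}
\end{array}
\]
In every model {\tt or} is disjunction and {\tt same} is equality, as we see by letting {\tt P} be a
singleton. There is a minimum model, in which {\tt diff} is inequality. So under Wadge's semantics
the program says that there are at least two individuals. No program without individual constants
says this under Bezem's semantics, because identifying all individuals maps ground derivations to
ground derivations.\qed
\end{example}
The power of the two semantics on unordered databases remains to be determined.

A second question concerns syntactic criteria. Lemma~\ref{lm:bezem} applies to every Datalog
definition of bans. For each $k\geq2$ it therefore yields a recursively enumerable family of
programs that are extensional on all ordered databases and that define all of $\Bez_k$. The
construction for Wadge's semantics relies on the promise of min-uniqueness, and we do not know
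whether a similar family exists for $\Wad_k$. Finally, the same questions can be asked for
programs with negation, to which Bezem's approach has been extended in~\cite{RS18}.

\end{document}
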